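# Generative Flow Networks in Stochastic Environments as Entropy-Regularized RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed backward policy, training a generative flow network (GFlowNet) is known to be equivalent to one entropy-regularized reinforcement learning (RL) problem, provided that transitions are deterministic. We extend this reduction to finite environments with random transitions and cycles, and characterize exactly when one RL problem still suffices. In general, $k$ rounds of soft RL and backward policy updates come within $\Delta/k$ of the smallest attainable KL error. The constant $\Delta$ vanishes for deterministic transitions, which recovers the known theorems. For attainable targets, an accelerated reduction has $L^1$ error $O((\sqrt\Delta+\Delta)/k)$. We prove a black-box lower bound that matches this rate up to a constant factor for $\Delta\le1$ and up to a logarithmic factor otherwise.

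## 1 INTRODUCTION

A generative flow network (GFlowNet, Bengio et al., 2021) builds an object by a sequence of actions, so that the probability of each finished object is proportional to its reward. Tiapkin et al. (2024, Theorem 1) showed that this is an entropy-regularized, or soft, RL problem. On a directed acyclic graph, reward each edge by the logarithm of a backward policy. The soft-optimal policy is then the GFlowNet forward policy, and the optimal values are log-flows. Morozov et al. (2025) extended the theorem to graphs with cycles.

Both results assume that an action determines the next state. When actions can fail or have random effects, the target may be unattainable by any policy (Jiralerspong et al., 2024). Even when it is attainable, the soft-optimal policy is generally biased.

*We show that the reduction extends to stochastic environments if one soft RL problem is replaced by a sequence of them, and we determine how long the sequence must be.*

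Our contributions are as follows:

- We prove a reduction for stochastic environments with cycles, with a rate, a description of the limiting policy, and convergence of values to log-flows (Theorem 1);
- We characterize the environments in which a single fixed reward correction works, and all such corrections (Theorem 2);
- We accelerate the reduction from $O(k^{-1/2})$ to $O(k^{-1})$ in $L^1$, with no dependence on the number of objects (Theorem 3);
- We show that the latter rate is optimal among deterministic black-box reductions that adapt the terminal reward (Theorem 4).

## 2 BACKGROUND

### 2.1 Generative Flow Networks in Stochastic Environments

**Environment.** Let $\mathcal S$ be a finite state space with terminal states $\mathcal X$ and an initial state $s_0\notin\mathcal X$. Each $s\notin\mathcal X$ has a finite action set $\mathcal A_s$, and the next state is drawn from a kernel $\mathrm P(s'|s,a)$. A *transition* is a triple $(s,a,s')$ with $\mathrm P(s'|s,a)>0$. We assume that no transition enters $s_0$ and that every state lies on a path from $s_0$ to $\mathcal X$. Cycles are allowed. A reward $R:\mathcal X\to(0,\infty)$ defines the target $\mu=R/Z$, where $Z=\sum_xR(x)$.

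**Forward policies.** A policy $\pi(a|s)$ is *proper* if it reaches $\mathcal X$ from $s_0$ almost surely. The length $n_\tau$ of its trajectory $\tau$ then has finite mean. Positive policies are proper from every state. We write $q^\pi$ for the law of $\tau$, actions included, and $d^\pi$ for the law of its terminal state $x$. Let $\nu^\pi(s)$ be the expected number of visits to $s$, and $\nu^\pi(s,a)=\nu^\pi(s)\pi(a|s)$. If $d^\pi=\mu$, then $Z\nu^\pi$ is the *flow* of $\pi$.

The terminal laws of proper policies are called *attainable*. They form a polytope (Lemma 3). Hence a unique attainable law $\mu^\star$ minimizes $\mathrm{KL}(\cdot\|\mu)$. Put $\varepsilon^\star=\mathrm{KL}(\mu^\star\|\mu)$, and let $\Pi^\star$ be the set of proper policies with terminal law $\mu^\star$.

**Backward policies.** A backward policy $B(s,a|s')$ is a positive distribution over the transitions entering each $s'\ne s_0$. Its product along a trajectory, $B(\tau|x)$, is a probability distribution on the trajectories ending at $x$. The *reversal* of a positive policy is the backward policy

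$$B^\pi(s,a|s')=\nu^\pi(s,a)\,\mathrm P(s'|s,a)/\nu^\pi(s').$$

Telescoping gives $q^\pi(\tau)=d^\pi(x)B^\pi(\tau|x)$. For proper policies, define

$$D(\pi\|B)=\mathbb E_\pi\log\frac{q^\pi(\tau)}{d^\pi(x)B(\tau|x)},\qquad K(\pi,\pi')=\mathrm{KL}(q^\pi\|q^{\pi'}).$$

The first quantity is a conditional KL divergence, and it is finite and nonnegative. For positive $\pi'$, the chain rule gives

$$K(\pi,\pi')=\sum_{s\notin\mathcal X}\nu^\pi(s)\,\mathrm{KL}(\pi(s)\|\pi'(s))=\mathrm{KL}(d^\pi\|d^{\pi'})+D(\pi\|B^{\pi'}).\tag{1}$$

### 2.2 Soft Reinforcement Learning

The discount factor and the entropy coefficient are both $1$ throughout. A soft RL problem is a pair $(r,\theta)$ of an intermediate reward $r(s,a,s')$ and a terminal reward $\theta(x)$. The value of a policy is

$$V^\pi(s)=\mathbb E_{\pi,s}\Big[\sum_{t<n_\tau}\big(r(s_t,a_t,s_{t+1})+\mathcal H(\pi(s_t))\big)+\theta(x)\Big],$$

where the trajectory starts at $s$ and $\mathcal H$ is Shannon entropy. The soft Bellman equations are

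$$Q(s,a)=\sum_{s'}\mathrm P(s'|s,a)\big(r(s,a,s')+V(s')\big),\quad V(s)=\log\sum_ae^{Q(s,a)},\quad V|_{\mathcal X}=\theta.\tag{2}$$

We call the problem *solvable* if (2) has a real solution. That solution is unique and gives the optimal values, and the optimal policy is $e^{Q-V}$ (Lemma 1).

## 3 REPRESENTATION OF STOCHASTIC GFLOWNETS AS SOFT RL

### 3.1 Prior Work

Mohammadpour et al. (2024) and Deleu et al. (2024) gave further reward corrections for deterministic graphs, and the latter paper notes that the stochastic case is unsettled. The most general discrete reduction that we know is Theorem 3.13 of Morozov et al. (2025), for deterministic graphs with cycles.

For stochastic environments, Pan et al. (2023) insert the kernel into the balance conditions, and our reward (3) is modeled on these conditions. Jiralerspong et al. (2024) stress that they can be unsatisfiable. They propose expected flows on trees, which in general do not sample from $\mu$.

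Alternating soft RL with maximum likelihood fitting of the backward policy is due to Gritsaev et al. (2025). They work with deterministic graphs, where the exact iteration stops after one round. The convergence rates of Hu et al. (2026) also concern deterministic graphs.

Distribution matching is also a convex MDP problem (Hazan et al., 2019; Zahavy et al., 2021), and Moreno et al. (2024) apply mirror descent with the divergence $K$ to such problems. The standard guarantees need a smooth or Lipschitz objective. The KL error is neither, and for the $L^1$ error the Lipschitz analysis gives only $O(k^{-1/2})$.

Our proofs draw on three established ideas. Theorem 1(a) adapts the telescoping argument for alternating minimization (Csiszár and Tusnády, 1984). Theorem 3 is inspired by area convexity (Sherman, 2017; Jambulapati and Tian, 2023). Theorem 4 uses a resisting oracle (Nemirovski and Yudin, 1983).

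### 3.2 Reduction by Iterated MDP Construction

For a backward policy $B$, define

$$r_B(s,a,s')=\log\frac{B(s,a|s')}{\mathrm P(s'|s,a)}.\tag{3}$$

Fix an initial backward policy $P_B$, and set

$$\Delta=\inf_{\pi\in\Pi^\star}D(\pi\|P_B)<\infty.$$

**Theorem 1.** *Let $B_0=P_B$. For $k\ge1$, let $\pi_k,V_k,Q_k$ solve the soft RL problem $(r_{B_{k-1}},\log R)$, and put $B_k=B^{\pi_k}$ and $d_k=d^{\pi_k}$. All these problems are solvable, and the following hold.*

*(a) For every $k\ge1$,*

$$\mathrm{KL}(d_k\|\mu^\star)\le\mathrm{KL}(d_k\|\mu)-\varepsilon^\star\le\log Z-V_k(s_0)-\varepsilon^\star\le\frac\Delta k.$$

*(b) The infimum defining $\Delta$ is attained by a policy $P_F\in\Pi^\star$, which is unique on the states it visits. Moreover, $K(P_F,\pi_k)\to0$ and $\sup_k\mathbb E_{\pi_k}[n_\tau]<\infty$.*

*(c) If $\mu$ is attainable and $\mathcal F=Z\nu^{P_F}$, then $e^{V_k(s)}\to\mathcal F(s)$ and $e^{Q_k(s,a)}\to\mathcal F(s,a)$ for all $s,a$.*

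*(d) If $\mathrm P$ is deterministic, then $\mu$ is attainable and $\Delta=0$. In this case $\pi_1=P_F$ has trajectory law $\mu(x)P_B(\tau|x)$, and $V_1(s)=\log\mathcal F(s)$, $Q_1(s,a)=\log\mathcal F(s,a)$.*

All proofs are given in Appendix A.

**Intuition.** A backward policy prescribes how each object should be reached. With random transitions the agent may be unable to follow that prescription, and it trades error in the paths against error in the terminal law. Reversal replaces the prescription by one that the current policy follows exactly.

**Remark 1.** Part (d) is the theorem of Tiapkin et al. (2024) on acyclic graphs and that of Morozov et al. (2025) on graphs with cycles.

**Remark 2.** Suppose that $P_B$ is uniform and that at most $b$ transitions enter any state. Then $\Delta\le\mathbb E_\pi[-\log P_B(\tau|x)]\le\mathbb E_\pi[n_\tau]\log b$ for every $\pi\in\Pi^\star$. With horizon $H$, the bound in (a) is therefore at most $H\log b/k$, whatever the reward and the kernel.

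**Interpretation of Value.** The next statement extends Proposition 1 of Tiapkin et al. (2024). Write $\pi[\theta]$ for the optimal policy of $(r_{P_B},\theta)$.

**Proposition 1.** *Every problem $(r_B,\theta)$ is solvable. In the problem $(r_B,\log R)$, a proper policy has value*

$$V^\pi(s_0)=\log Z-\mathrm{KL}(d^\pi\|\mu)-D(\pi\|B).\tag{4}$$

*The policies of Theorem 1 satisfy $\pi_k=\pi[\theta_k]$, where*

$$\theta_1=\log R,\qquad\theta_{k+1}=\theta_k+\log(\mu/d_k).\tag{5}$$

Thus updating the backward policy performs a form of iterative scaling (Darroch and Ratcliff, 1972) on the terminal reward. It does so without evaluating $d_k$ or $Z$, since $B_k$ is the maximizer of the likelihood $\mathbb E_{\pi_k}\log B(\tau|x)$.

### 3.3 When One Problem Is Enough

Let $d^\pi_s$ be the terminal law of $\pi$ started at $s$. Call a positive policy *neutral* if, for every pair $(s,a)$, all possible successors $s'$ of that pair have the same law $d^\pi_{s'}$. Under such a policy, the random outcome of an action carries no information about the final object.

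**Theorem 2.** *The following are equivalent.*

1. *There is an intermediate reward $r$ such that, for all $R$ in some nonempty open subset of $(0,\infty)^{\mathcal X}$, the problem $(r,\log R)$ is solvable and its optimal policy samples from $R/Z$.*
2. *There is a backward policy $B$ such that $r_B$ has this property for every $R$.*
3. *A neutral policy exists.*

*Moreover, any $r$ as in (i) has the same mean given $(s,a)$ as $r_B(s,a,s')+\varphi(s)-\varphi(s')$, where $B$ is the reversal of a neutral policy and $\varphi$ is constant on $\mathcal X$.*

We refer to these three conditions as (i)–(iii). With deterministic transitions every positive policy is neutral. The last claim then says that the corrections of Tiapkin et al. (2024) are the only ones, up to potential shaping (Ng et al., 1999).

### 3.4 The Optimal Number of Problems

For attainable $\mu$, Theorem 1 and Pinsker's inequality give $\|d_k-\mu\|_1\le\sqrt{2\Delta/k}$. A different update does better when $\mu$ and the terminal laws can be evaluated.

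Fix $c\in(0,1]$ and $\theta_1=\log R$. For $t\ge1$, let $\pi_t=\pi[\theta_t]$ and $d_t=d^{\pi_t}$, and define pointwise on $\mathcal X$

$$M_t=\sum_{j=1}^t(\mu-d_j),\qquad(y_t,z_t)=\frac{(M_t,\ cd_t)}{\sqrt{M_t^2+c^2d_t^2}},$$

$$\theta_{t+1}=\log R+\frac c{36}\Big(\sum_{j=1}^ty_j+y_t+c(z_t-1)\Big).\tag{6}$$

The output follows one of $\pi_1,\dots,\pi_k$, chosen uniformly. Its terminal law is $\bar d_k=\frac1k\sum_{t\le k}d_t$.

**Theorem 3.** *For every proper policy $\pi$ and every $k\ge1$,*

$$\|\bar d_k-\mu\|_1\le\|d^\pi-\mu\|_1+\frac{2c+36K(\pi,\pi_1)/c}{k}.$$

*In particular, let $\mu$ be attainable, let $\bar\Delta>0$ satisfy $\Delta\le\bar\Delta$, and take $c=\min\{1,\sqrt{18\bar\Delta}\}$. Then*

$$\|\bar d_k-\mu\|_1\le\frac{17\sqrt{\bar\Delta}+36\bar\Delta}{k}.$$

A *$k$-query reduction* is a deterministic procedure that knows the state and action sets, $R$ and $\bar\Delta$, and accesses $\mathrm P$ and $P_B$ only through a solver. It adaptively submits $k$ terminal rewards $\theta$. For each it receives $\pi[\theta]$, the optimal values and Q-values, and the terminal law. It then outputs an arbitrary policy or mixture of policies. Both (5) and (6) are of this form.

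**Theorem 4.** *Let $k\ge1$ and $\bar\Delta>0$. For every $k$-query reduction there are an acyclic environment, a backward policy and an attainable target with $\Delta\le\bar\Delta$, for which the terminal law $d$ of the output satisfies*

$$\|d-\mu\|_1\ge\max\left\{\frac{\min\{1,\sqrt{\bar\Delta}\}}{4(k+3)},\ \frac19\min\Big\{1,\frac{\bar\Delta}{2k\log(3k+5)}\Big\}\right\}.$$

The optimal worst-case error is therefore $\Theta(\sqrt{\bar\Delta}/k)$ for $\bar\Delta\le1$. For $\bar\Delta>1$, it is $\min\{1,\bar\Delta/k\}$ up to a factor $O(\log(k+1))$.

## 4 EXAMPLE

Consider one decision $a\in\{\pm1\}$ with outcome $x\in\{\pm1\}$. For $\epsilon,u\in(0,1)$, let

$$\mathrm P(x|s_0,a)=P_B(s_0,a|x)=\tfrac12(1+\epsilon ax),\qquad\mu(x)=\tfrac12(1+\epsilon ux).$$

The policy with mean action $u$ attains $\mu$. No policy is neutral, so no fixed correction works on an open set of rewards.

The terminal reward $\theta(x)=tx$ gives mean outcome $\epsilon\tanh(\epsilon t)$. Up to additive constants, (5) becomes

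$$t_{k+1}=t_k+\operatorname{artanh}(\epsilon u)-\operatorname{artanh}(\epsilon\tanh(\epsilon t_k)),\qquad t_0=0.$$

For fixed $k$ and $\epsilon$, linearization as $u\to0$ gives

$$\|d_k-\mu\|_1\sim\epsilon u(1-\epsilon^2)^k,\qquad\mathrm{KL}(d_k\|\mu)\sim\tfrac12\|d_k-\mu\|_1^2,\qquad\Delta\sim\tfrac12(1-\epsilon^2)u^2.$$

Take $\epsilon^2=1/(2k)$, so that $(1-\epsilon^2)^{2k-1}>1/e$. For small $u$ we obtain $\mathrm{KL}(d_k\|\mu)\ge\Delta/(6k)$ and $\|d_k-\mu\|_1\ge\sqrt{\Delta/(3k)}$. Hence Theorem 1(a) is tight up to a constant, and that iteration does not achieve the rate of Theorem 3.

## 5 CONCLUSION

The equivalence between GFlowNets and soft RL is the case $\Delta=0$ of a reduction that holds for stochastic environments with cycles. A fixed correction works exactly when a neutral policy exists. For attainable targets and a fixed bound on $\Delta$, $\Theta(1/\epsilon)$ black-box soft RL problems are necessary and sufficient in the worst case for $L^1$ error $\epsilon$.

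Our analysis assumes finite spaces and exact solutions of each problem, and the reward (3) involves the kernel. The lower bound does not cover procedures that inspect the kernel or choose arbitrary intermediate rewards. Finite-sample guarantees and the logarithmic gap for large $\Delta$ remain open.

## A MISSING PROOFS

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let $V,Q$ solve (2), and put $\pi^\star=e^{Q-V}$. If $\pi$ is proper from $s$, then*

$$V^\pi(s)=V(s)-\mathbb E_{\pi,s}\sum_{t<n_\tau}\mathrm{KL}(\pi(s_t)\|\pi^\star(s_t)).$$

*In particular, $V^\pi(s_0)=V(s_0)-K(\pi,\pi^\star)$. If $\pi$ is not proper from $s$, its expected regularized reward over the first $n$ steps tends to $-\infty$.*

*Proof.* At each nonterminal state,

$$\sum_a\pi(a|s)Q(s,a)+\mathcal H(\pi(s))=V(s)-\mathrm{KL}(\pi(s)\|\pi^\star(s)).$$

Sum this identity over the first $n$ steps. The $V$ terms telescope, leaving a bounded remainder that tends to zero when $\pi$ is proper.

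An improper policy enters a recurrent class of nonterminal states with positive probability. It differs from $\pi^\star$ somewhere in that class, because $\pi^\star$ is positive and hence proper from every state. The expected sum of divergences is then infinite. ∎

**Lemma 2.** *Let $\pi$ be positive. In each of the following pairs, one problem is solvable if and only if the other is, and they have the same optimal policy.*

*(a) $(r_{B^\pi},\theta)$ and $(\log\pi,\theta-\log d^\pi)$. The values and Q-values of the first exceed those of the second by $\log\nu^\pi(s)$.*

*(b) $(\log\pi,g)$ and $(r,\theta+g)$, provided $(r,\theta)$ is solvable with optimal policy $\pi$.*

*Proof.* Equations (2) depend on $r$ only through its mean given $(s,a)$. Replacing $r$ by $r+\varphi(s)-\varphi(s')$ and $\theta$ by $\theta+\varphi$ adds $\varphi(s)$ to $V$ and $Q$. The claims follow from the identities

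$$r_{B^\pi}=\log\pi(a|s)+\log\nu^\pi(s)-\log\nu^\pi(s'),\qquad\log\pi(a|s)=\mathbb E[r+V(s')-V(s)\mid s,a],\tag{7}$$

where, for (b), $V$ is the optimal value of $(r,\theta)$. ∎

**Lemma 3.** *For $s\notin\mathcal X$, the terminal laws of policies proper from $s$ form a polytope $\mathcal D_s$.*

*Proof.* Consider the polyhedron of all $\nu\ge0$ such that

$$\sum_a\nu(v,a)=\mathbb 1\{v=s\}+\sum_{v',a}\nu(v',a)\mathrm P(v|v',a)\qquad(v\notin\mathcal X).$$

Summing the constraints shows that $d^\nu(x)=\sum_{v,a}\nu(v,a)\mathrm P(x|v,a)$ has mass one. So the linear map $\nu\mapsto d^\nu$ has a polytope as its image. The visit counts of proper policies satisfy the constraints, so this image contains $\mathcal D_s$.

Conversely, given $\nu$, take $\pi(\cdot|v)\propto\nu(v,\cdot)$, with an arbitrary choice where $\nu(v,\cdot)=0$. Iterating the constraints bounds the visit counts of $\pi$ by $\nu$. Thus $\pi$ is proper from $s$ and $d_s^\pi\le d^\nu$. Both laws have mass one, so they are equal. ∎

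### A.2 Proof of Proposition 1

Let $\mathsf T$ be the monotone operator whose fixed-point equation is (2). For a positive policy $\pi$, let $\mathsf T^\pi\le\mathsf T$ be its evaluation operator, which replaces $\log\sum_ae^{Q}$ by $\sum_a\pi Q+\mathcal H(\pi)$. Since $\pi$ is proper from every state, $(\mathsf T^\pi)^nU\to V^\pi$ for every $U$.

If $\mathsf TU\le U$, then $\mathsf T^nU$ decreases and dominates $(\mathsf T^\pi)^nU$. Hence

$$\mathsf TU\le U\quad\Longrightarrow\quad\text{(2) has a solution }V\le U.\tag{8}$$

Start the backward chain $B$ with mass $e^{\theta(x)}$ at each $x$, and let $F(s)$ be the total expected number of visits to $s$. Our assumptions on the environment make $F$ finite and positive. It satisfies $F(x)=e^{\theta(x)}$ and $F(s)=\sum_{a,s'}B(s,a|s')F(s')$ for $s\notin\mathcal X$. By Jensen's inequality,

$$e^{(\mathsf T\log F)(s)}=\sum_a\exp\Big(\sum_{s'}\mathrm P(s'|s,a)\log\frac{B(s,a|s')F(s')}{\mathrm P(s'|s,a)}\Big)\le F(s).\tag{9}$$

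So $(r_B,\theta)$ is solvable by (8).

For $\theta=\log R$, replace each entropy term by $-\log\pi(a_t|s_t)$, which has the same conditional mean. This gives $V^\pi(s_0)=\mathbb E_\pi\log\big(R(x)B(\tau|x)/q^\pi(\tau)\big)$, which is (4).

Finally, Lemma 2(a) shows that $\pi_{k+1}$ is optimal for $(\log\pi_k,\log(\mu/d_k))$, since constants in the terminal reward do not affect the policy. Lemma 2(b) and induction give (5). ∎

### A.3 Proof of Theorem 1

Solvability is part of Proposition 1.

**Part (a).** Write $f(\pi)=\mathrm{KL}(d^\pi\|\mu)$ and $J_k=\log Z-V_k(s_0)$. By (4), optimality of $\pi_{k+1}$, and $D(\pi_k\|B_k)=0$,

$$J_{k+1}\le f(\pi_k)\le J_k.$$

For proper $\pi$, Lemma 1 and (4) give $f(\pi)+D(\pi\|B_{k-1})=J_k+K(\pi,\pi_k)$. Expanding $K$ by (1), we find for every $\pi\in\Pi^\star$ that

$$D(\pi\|B_{k-1})-D(\pi\|B_k)=(J_k-\varepsilon^\star)+\mathrm{KL}(\mu^\star\|d_k).\tag{10}$$

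Both terms on the right are nonnegative. Summing and using monotonicity of $J_k$ gives $k(J_k-\varepsilon^\star)\le\Delta$. This proves the last two inequalities in (a).

The first is the Pythagorean inequality (Csiszár, 1975): if $\mu^\star$ minimizes $\mathrm{KL}(\cdot\|\mu)$ over a convex set containing $d$, then $\mathrm{KL}(d\|\mu)\ge\mathrm{KL}(d\|\mu^\star)+\mathrm{KL}(\mu^\star\|\mu)$.

**A uniform bound on lengths.** Fix $s\notin\mathcal X$. The backward chain $P_B$ reaches $s_0$ with geometric tails. So for some $\kappa>0$,

$$C_1=\log\sum_{\tau:\,s\to\mathcal X}e^{\kappa n_\tau}\prod_{t<n_\tau}P_B(s_t,a_t|s_{t+1})<\infty.$$

Let $\pi=\pi[\theta]$ have value $V$. Writing the value as an expected logarithm, as in A.2, and applying Jensen's inequality gives

$$V(s)-\langle\theta,d_s^\pi\rangle+\kappa\,\mathbb E_{\pi,s}[n_\tau]\le C_1.$$

Choose one proper policy for each vertex of $\mathcal D_s$, and let $-C_2$ be the least of their values at $s$ for $\theta=0$. Optimality gives $V(s)\ge\max_{d\in\mathcal D_s}\langle\theta,d\rangle-C_2$. Hence $\mathbb E_{\pi,s}[n_\tau]\le(C_1+C_2)/\kappa$ for all $\theta$.

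By (5), this bound applies to every $\pi_k$. By Markov's inequality, every limit point of $(\pi_k)$ is proper from every state. The map $\pi\mapsto\nu^\pi$ is continuous at such policies, because it is obtained by inverting $I-\mathrm P_\pi$, where $\mathrm P_\pi$ is the transition matrix on nonterminal states.

**Part (b).** Let $P_F$ be the limit of a subsequence of $(\pi_k)$. Part (a) and continuity give $P_F\in\Pi^\star$. The first formula in (1) shows that $K(P_F,\pi_k)\to0$ along the subsequence, and so does $D(P_F\|B_k)$.

By (10), $D(P_F\|B_k)$ is nonincreasing and $\mathrm{KL}(\mu^\star\|d_k)$ is summable. Both therefore tend to zero along the whole sequence, and so does their sum $K(P_F,\pi_k)$.

The right side of (10) is the same for all $\pi\in\Pi^\star$. Consequently,

$$D(\pi\|P_B)-D(P_F\|P_B)=D(\pi\|B_k)-D(P_F\|B_k)=K(\pi,\pi_k)-K(P_F,\pi_k).$$

Letting $k\to\infty$ and using lower semicontinuity of KL, the left side is at least $K(\pi,P_F)$. This proves minimality and uniqueness.

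**Part (c).** Put $g_k=\log(\mu/d_k)$, which tends to zero by (a). Let $W_k$ be the optimal value of $(\log\pi_k,g_k)$. In this problem the value of a policy is its mean of $g_k$ minus a divergence that vanishes at $\pi_k$. Hence $|W_k|\le\|g_k\|_\infty$. By Lemma 2(a),

$$V_{k+1}(s)=\log\big(Z\nu^{\pi_k}(s)\big)+W_k(s),\qquad Q_{k+1}(s,a)=\log\big(Z\nu^{\pi_k}(s,a)\big)+\mathbb E[W_k(s')\mid s,a].$$

By (b), every limit point of $(\pi_k)$ has trajectory law $q^{P_F}$. Continuity then gives $\nu^{\pi_k}\to\nu^{P_F}$, and (c) follows.

**Part (d).** Take $B=P_B$ and $\theta=\log R$ in (9). For a deterministic kernel it is an equality. So $V_1=\log F$ and $e^{Q_1(s,a)}=P_B(s,a|s')F(s')$. Telescoping, with $F(s_0)=Z$, gives $q^{\pi_1}(\tau)=\mu(x)P_B(\tau|x)$. Thus $d_1=\mu$, $D(\pi_1\|P_B)=0$ and $F=Z\nu^{\pi_1}$. ∎

### A.4 Proof of Theorem 2

Fix a positive policy $\pi$. Let $W_g$ and $d_g$ be the optimal value and terminal law of $(\log\pi,g)$. This problem is solvable by Proposition 1 and Lemma 2(a). Put $U_g(s)=\log\langle d^\pi_s,e^g\rangle$. Jensen's inequality gives

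$$(\mathsf TU_g)(s)=\log\sum_a\pi(a|s)\exp\mathbb E[U_g(s')\mid s,a]\le U_g(s),\tag{11}$$

with equality exactly when $U_g$ is constant on the successors of each $(s,a)$. By (8), $W_g\le U_g$.

The function $g\mapsto W_g(s_0)$ is a maximum of affine functions, and $d_g$ is a subgradient. The gradient of $g\mapsto U_g(s_0)$ is the distribution proportional to $d^\pi e^g$.

**(iii) ⇒ (ii).** If $\pi$ is neutral, (11) is an equality everywhere. So $W_g=U_g$ and $d_g\propto d^\pi e^g$ for all $g$. Take $g=\log R-\log d^\pi$ and apply Lemma 2(a).

**(ii) ⇒ (i).** This is immediate.

**(i) ⇒ (iii).** Choose $R_0$ in the open set and let $\pi$ be optimal for $(r,\log R_0)$, so that $d^\pi\propto R_0$. By Lemma 2(b), $d_g\propto d^\pi e^g$ for all $g$ in a ball around zero. Integrating along segments from zero, where both functions vanish, gives $W_g(s_0)=U_g(s_0)$ on that ball.

Now $W_g=\mathsf TW_g\le\mathsf TU_g\le U_g$. Equality of the outer terms at $s$ forces equality in (11) at $s$, and forces $W_g=U_g$ at every successor of $s$. Starting from $s_0$, this reaches all states. So any two successors $s',s''$ of one pair satisfy $\langle d^\pi_{s'}-d^\pi_{s''},e^g\rangle=0$ throughout the ball. Hence $\pi$ is neutral.

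The last claim follows from (7) with $\varphi=V-\log\nu^\pi$, where $V$ is the value of $(r,\log R_0)$. This function is constant on $\mathcal X$ because $d^\pi\propto R_0$. ∎

### A.5 Proof of Theorem 3

Set $\theta_0=\theta_1$, $\pi_0=\pi_1$, $d_0=d_1$ and $M_0=0$. Let $w_t=(M_t,cd_t)$ and $e_t=w_t/|w_t|=(y_t,z_t)$, where $|\cdot|$ is the Euclidean norm at each $x$. Thus $e_0=(0,1)$, and we put $e_{-1}=e_0$.

In this proof only, $d_{k+1}$ denotes the comparison law $d^\pi$. Define pointwise

$$\delta_t=d_t-d_{t-1},\qquad h_t=|\sqrt{d_t}-\sqrt{d_{t-1}}|,\qquad\ell_t=|e_t-e_{t-1}|\le2,$$

and let $S=\sum_{t=1}^{k+1}\|h_t\|_2^2$. All other sums over $t$ run from $1$ to $k$.

**Step 1: the policy updates.** Apply Lemma 1 to the policies $\pi$ and $\pi_t$ under the terminal rewards $\theta_t$ and $\theta_{t-1}$. Subtracting gives

$$\langle\theta_t-\theta_{t-1},d^\pi-d_t\rangle=K(\pi,\pi_{t-1})-K(\pi,\pi_t)-K(\pi_t,\pi_{t-1}).$$

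By (6), $\theta_t-\theta_{t-1}=\frac c{36}g_t$, where $g_t=2y_{t-1}-y_{t-2}+c(z_{t-1}-z_{t-2})$. Sum over $t$, and use (1) together with $\mathrm{KL}(d\|d')\ge\|\sqrt d-\sqrt{d'}\|_2^2$:

$$\sum_t\langle g_t,d^\pi-d_t\rangle\le\frac{36}c\big(K(\pi,\pi_1)-S\big).\tag{12}$$

**Step 2: the accumulated error.** Since $e_t\cdot e_{t-1}=1-\ell_t^2/2$,

$$|w_t|-|w_{t-1}|=e_t\cdot(w_t-w_{t-1})-\tfrac12|w_{t-1}|\ell_t^2\le y_t(\mu-d_t)+cz_t\delta_t-\tfrac c2d_{t-1}\ell_t^2.$$

Sum over $x$ and $t$, using $|w_k|\ge|M_k|$, $\sum_x|w_0|=c$ and $|y_t|\le1$:

$$\|M_k\|_1\le c+k\|\mu-d^\pi\|_1+\sum_t\langle g_t,d^\pi-d_t\rangle+E-\frac c2\sum_t\langle d_{t-1},\ell_t^2\rangle,\tag{13}$$

where $E=\sum_t\big(\langle y_t-g_t,d^\pi-d_t\rangle+c\langle z_t,\delta_t\rangle\big)$.

**Step 3: the cross terms.** With $p_t=y_t-y_{t-1}-cz_{t-1}$, we have $y_t-g_t=p_t-p_{t-1}$. Since $p_0$ is constant on $\mathcal X$, summation by parts turns the first part of $E$ into $\sum_t\langle p_t,\delta_{t+1}\rangle$. As $\delta_1=0$, regrouping gives

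$$E=\sum_t\Big(\big\langle y_t-y_{t-1}+c(z_t-z_{t-1}),\delta_{t+1}\big\rangle+c\langle z_t-z_{t-1},\delta_t\rangle\Big)-c\langle z_k,\delta_{k+1}\rangle.$$

Because $0\le z_k\le1$ and $c\le1$,

$$E\le c+\sum_t\big\langle\ell_t,\ 2|\delta_{t+1}|+|\delta_t|\big\rangle.$$

We have $|\delta_t|\le h_t(2\sqrt{d_{t-1}}+h_t)$ and $|\delta_{t+1}|\le h_{t+1}(2\sqrt{d_{t-1}}+2h_t+h_{t+1})$. With $b_t=h_t+2h_{t+1}$, it follows that

$$\ell_t\big(2|\delta_{t+1}|+|\delta_t|\big)\le2\ell_t\sqrt{d_{t-1}}\,b_t+2b_t^2\le\frac c2d_{t-1}\ell_t^2+\frac4cb_t^2.$$

Since $b_t^2\le3h_t^2+6h_{t+1}^2$, we obtain

$$E\le c+\frac c2\sum_t\langle d_{t-1},\ell_t^2\rangle+\frac{36}cS.$$

Substitute this bound and (12) into (13). The terms involving $S$ and $\ell_t$ cancel. As $M_k=k(\mu-\bar d_k)$, the first claim follows.

For attainable $\mu$, take $\pi=P_F$. Lemma 1 and (4) give $K(P_F,\pi_1)=V_1(s_0)-\log Z+\Delta\le\bar\Delta$. If $18\bar\Delta\le1$, then $2c+36\bar\Delta/c=4\sqrt{18\bar\Delta}\le17\sqrt{\bar\Delta}$. Otherwise this expression equals $2+36\bar\Delta\le17\sqrt{\bar\Delta}+36\bar\Delta$. ∎

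### A.6 Proof of Theorem 4

We hide a small problem inside a large terminal space, so that each query reveals only one more of its outcomes.

**Templates.** A template has labels $0,\dots,n$ with $n\in\{k+1,k+2\}$, a positive law $m$ on labels, and at least $k+2$ actions $a=1,2,\dots$ with label laws $L_a$. It also has two action distributions. The first, $\pi^*$, satisfies $\sum_a\pi^*_aL_a=m$. The second, $\omega$, is positive, with $\sum_a\omega_aL_a>0$ and $\omega_{k+1}=\omega_{k+2}$. For every $j=0,\dots,k$ we require:

- **(T1)** For each label $i<j$, the probability $L_a(i)$ is the same for all $a>j$.
- **(T2)** Each of $L_1,\dots,L_j$ and $\sum_{a>j}\omega_aL_a$ is a multiple of $m$ on the labels greater than $j$.

**The environment.** Let $|\mathcal X|\ge2(k+2)^2/\min_im_i$ and $R\equiv1$. We will choose functions $\phi_i:\mathcal X\to[0,1]$ with $\sum_i\phi_i=1$ and $\langle\mu,\phi_i\rangle=m_i$.

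The only action at $s_0$ leads to a state $s_1$ with probability $\beta\in(0,1]$, and otherwise draws a terminal state from $\mu$. At $s_1$,

$$\mathrm P(x|s_1,a)=\mu(x)\sum_iL_a(i)\phi_i(x)/m_i.$$

A policy, or a mixture of policies, amounts to a distribution $\pi$ on the actions at $s_1$. With $p=\sum_a\pi_aL_a$,

$$d^\pi-\mu=\beta\mu\sum_i(p_i/m_i-1)\phi_i.\tag{14}$$

Thus $\pi^*$ attains $\mu$. We take $P_B=B^\omega$, so that $\Delta\le\beta\,\mathrm{KL}(\pi^*\|\omega)$ by (1).

**The adversary.** Let $\theta_j$ be the $j$-th query, and write

$$\psi_j=\theta_j-\log d^\omega,\qquad\rho_j=1-\sum_{i<j}\phi_i,\qquad\alpha_j=m_j\Big/\sum_{i\ge j}m_i.$$

For $j=0,\dots,n-1$, choose $\phi_j$ to be a vertex of

$$\Big\{\phi:\ 0\le\phi\le\rho_j,\quad\langle\psi,\phi\rangle=\alpha_j\langle\psi,\rho_j\rangle\text{ for all }\psi\in\{1,\psi_1,\dots,\psi_{\min(j,k)}\}\Big\}.$$

This polytope contains $\alpha_j\rho_j$. Finally, set $\phi_n=\rho_n$.

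The function $\phi_0$ is chosen before any query, and it determines $d^\omega$ by (T2) and (14). For $1\le j\le k$, the function $\phi_j$ is chosen on receiving $\theta_j$. We check that the answer to this query does not depend on later choices.

By induction, the constraints give $\langle\mu,\phi_i\rangle=m_i$. They also force $\psi_j$ to have the same mean under all the laws $\mu\phi_i/m_i$ with $i\ge j$. So the scores $\sigma_a=\langle\mathrm P(\cdot|s_1,a),\psi_j\rangle$ are determined by $\phi_0,\dots,\phi_j$. By (T1), they are equal for all $a>j$.

By Lemma 2(a), the optimal policy is $\pi_a\propto\omega_ae^{\sigma_a}$, and the scores determine all values and Q-values. By (T2), the label law of this policy is a multiple of $m$ on the labels greater than $j$. So (14) determines its terminal law as well.

All $k$ answers are unchanged if the names of actions $k+1$ and $k+2$ are exchanged. The reduction therefore has the same output in the two resulting environments.

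Each vertex $\phi_j$ has at most $k+1$ coordinates strictly between their bounds. Hence, at all but $(k+2)^2$ points, some $\phi_i$ equals one. Each set $\{\phi_i=1\}$ thus has $\mu$-mass at least $m_i/2$, and (14) gives

$$\|d^\pi-\mu\|_1\ge\frac\beta2\|p-m\|_1.\tag{15}$$

**The first bound.** Let $n=k+2$, $\beta=1$ and $u=\min\{1,\sqrt{\bar\Delta}\}$. Write $\mathbb 1_i$ for the point mass at label $i$, and take

$$L_a=\tfrac12(\mathbb 1_{a-1}+\mathbb 1_a)\quad(a\le n),\qquad L_{n+1}=\mathbb 1_n,$$

$$\omega\propto(1,\dots,1,\tfrac12),\qquad\pi^*_a\propto\omega_a\big(1+(-1)^{a+1}u\big).$$

Then $m=(\frac{1+u}2,1,\dots,1)/C$ with $C=n+\frac{1+u}2\le k+3$. Actions $a>j$ give no mass to labels below $j$, which is (T1). On labels above $j$, the laws $L_1,\dots,L_j$ vanish and $\sum_{a>j}\omega_aL_a$ is constant, which is (T2).

Under $\omega$, the factor $1+(-1)^{a+1}u$ has mean $C/(n+\frac12)\ge1$ and variance at most $u^2$. Therefore $\Delta\le\mathrm{KL}(\pi^*\|\omega)\le\chi^2(\pi^*\|\omega)\le u^2\le\bar\Delta$.

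Every policy satisfies $\pi_a=2(p_{a-1}-p_{a-2}+\dots\pm p_0)$ for $a\le n$. Hence $|\pi_a-\pi^*_a|\le2\|p-m\|_1$. Since $|\pi^*_{k+1}-\pi^*_{k+2}|=2u/C$, in one of the two environments the output has $|\pi_a-\pi_a^*|\ge u/C$ for some $a\in\{k+1,k+2\}$. By (15), its error is at least $u/(4(k+3))$.

**The second bound.** Let $n=k+1$, with $m_i=\frac1{4(k+1)}$ for $i\le k$ and $m_n=\frac34$. For $0\le j\le k$, let $\bar m_j$ be $m$ conditioned on the labels greater than $j$, and put

$$G_j=m+\tfrac38(\mathbb 1_j-\bar m_j),\qquad\xi=\frac1{3k+5}\le\frac18.$$

Then $\frac12m\le G_j\le\frac1{2\xi}m$. The following $L_a$ are therefore probability laws:

$$L_a=\frac{G_{a-1}-\xi G_a}{1-\xi},\qquad\omega_a=(1-\xi)\xi^{a-1}\qquad(a\le k),$$

$$L_{k+1}=m,\qquad L_{k+2}=2G_k-m,\qquad\omega_{k+1}=\omega_{k+2}=\xi^k/2.$$

Each $G_j$ equals $m$ on labels below $j$ and is a multiple of $m$ on labels above $j$. Telescoping gives $\sum_{a>j}\omega_aL_a=\xi^jG_j$. These facts imply (T1) and (T2).

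Let $\pi^*$ select action $k+1$, so that $\mathrm{KL}(\pi^*\|\omega)=\log(2\xi^{-k})\le2k\log(3k+5)$. The choice $\beta=\min\{1,\bar\Delta/(2k\log(3k+5))\}$ then ensures $\Delta\le\bar\Delta$.

We have $m_n-G_j(n)\in[\frac9{32},\frac38]$. Hence every action $a\ne k+1$ satisfies $m_n-L_a(n)\ge\frac9{32}-\frac3{64}=\frac{15}{64}$. In one of the two environments, the output gives probability at most $\frac12$ to the action with law $m$. There $\|p-m\|_1\ge2(m_n-p_n)\ge\frac{15}{64}$, and (15) gives error at least $\frac{15}{128}\beta\ge\beta/9$.

Choosing the template with the larger bound completes the proof. ∎
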